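# Privacy of shuffled SGD and its expiry: A steady-distribution perspective

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines when the random order of the training examples makes stochastic gradient descent (SGD) private without added noise, a question that Hyland and Tople studied empirically. We consider smooth, strongly convex losses in a fixed dimension, $n$ continuously distributed records, and a random initialization. The adversary sees the exact final parameter and every record except one. We prove that, on typical datasets, the output distribution agrees with an explicit Gaussian up to a factor $1+o(1)$ and an additive error $n^{-K}$, for any $K$. This identifies the privacy of both standard shuffling schemes: (1) if the data are reshuffled in every epoch, privacy sets in at step size $\eta\asymp n^{-4/3}$ and holds however long training continues; and (2) if the data are shuffled once, privacy sets in at $\eta\asymp n^{-3/2}$ but expires at epoch $(1+o(1))\log n/(\eta\operatorname{tr}A_*)$, where $A_*$ is the Hessian of the expected risk. Matching attacks show that both exponents and the expiry time, including its constant, are sharp.

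## 1 Introduction

Differentially private learning usually relies on noise that is added on purpose. Ordinary SGD is already random, however, because it visits the examples in a shuffled order. Hyland and Tople (2019) observed that changing the random seed moves a trained model more than changing one example. They estimated an "intrinsic" privacy level by treating convex SGD as a Gaussian mechanism. To our knowledge, it has remained open whether this treatment can be justified, and for which step sizes and training times.

There are two obstacles. First, every epoch uses every example exactly once, so the randomness cancels to first order in the step size. Second, the randomness is discrete. There are finitely many orders, and training forgets its initialization. An adversary who knows the other records can therefore list the possible outputs for each candidate record and compare them with the released parameter. A central limit theorem does not exclude this attack, since it says nothing about fine scales.

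In this paper, we answer the question for strongly convex losses. Let $\hat\theta$ be the empirical risk minimizer, and let $A$ and $\Gamma$ be the empirical Hessian and gradient covariance at $\hat\theta$. We show that the output is close to $\mathcal N(\hat\theta,\Sigma)$ in the multiplicative sense that privacy requires, where

$$A\Sigma+\Sigma A=\frac{\eta^3n^2}{12}A\Gamma A\quad\text{(random reshuffling)},\qquad \Sigma=\frac{\eta^2n}{12}\Gamma\quad\text{(single shuffling)}.\tag{1}$$

One record moves $\hat\theta$ by order $1/n$. Comparing this shift with $\Sigma$ gives the critical step sizes $n^{-4/3}$ and $n^{-3/2}$.

For single shuffling, the Gaussian description has a finite lifetime. Each order maps the initial region to a set whose volume after $T$ epochs is roughly $\exp(-Tn\eta\operatorname{tr}A_*)$. The $n!$ sets can fill a region of polynomial size only up to epoch

$$T_*=\frac{\log n}{\eta\operatorname{tr}A_*}.\tag{2}$$

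We prove that they fill it evenly until $(1-a)T_*$, for every fixed $a>0$.

The results have three implications:

- Shuffling can replace added noise. With a suitable step size, SGD attains privacy parameters $(\varepsilon,n^{-K})$ on typical data, with excess empirical risk $O(\log n/(\varepsilon^2n^2))$.
- A small step size destroys this protection. Below the critical order, the adversary identifies the record with probability tending to one.
- Reusing one order gives more protection at first and none eventually. Between epochs $(1-a)T_*$ and $(1+a)T_*$, the optimal advantage of the adversary can jump from $o(1)$ to $1-o(1)$.

## 2 Background

This section reviews private learning, the distribution of SGD, and the origins of our techniques.

**Private learning.** Three lines of work are relevant.

(1) Noise can be added to the objective, the gradients, or the output (Chaudhuri et al., 2011; Abadi et al., 2016; Wu et al., 2017). For noisy gradient methods, Altschuler and Talwar (2022) and Ye and Shokri (2022) bound the privacy loss of the last iterate uniformly in time. Shuffling also amplifies the privacy of local randomizers (Erlingsson et al., 2019). These guarantees vanish when the added noise is removed.

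(2) Noiseless privacy uses the adversary's uncertainty about the other records (Bhaskar et al., 2011). Our adversary knows those records. We only exclude a small set of datasets, as in random differential privacy (Hall et al., 2013).

(3) Hyland and Tople (2019), the closest work, study the randomness of reshuffled SGD itself. Their privacy estimates for convex models assume a Gaussian output.

**Distribution of SGD.** Mandt et al. (2017) model SGD by an Ornstein–Uhlenbeck process whose steady covariance solves a Lyapunov equation. He and Tao (2022) compare two such Gaussians through their covariance mismatch and the Mahalanobis shift of their centers. We make this comparison for neighboring datasets. Rigorous Gaussian approximations are known in the weak and Wasserstein senses (Chen et al., 2022; Seo, 2026), but these do not control likelihood ratios. Indeed, the steady distribution on a finite dataset can be fractal (Camuto et al., 2021). For shuffled SGD, the orders of magnitude in (1) are familiar from second-moment analyses (Ying et al., 2019; Safran and Shamir, 2020).

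**Second-moment methods.** We prove smoothness by comparing two runs and averaging over the data. This is the transversality method of fractal geometry (Solomyak, 1995; Peres and Schlag, 2000), and our recursion for the $L^2$ norm follows an idea of Tsujii (2001). The competition between $n!$ and volume resembles the threshold in random number partitioning (Borgs et al., 2001). The main new estimate shows that two sufficiently different orders respond differently to a change in a displaced record. It holds down to displacements of $n^\alpha$ positions, for any $\alpha>0$, which yields the exact constant in (2).

## 3 Notations and preliminaries

Records lie in a closed ball $\mathcal Z\subset\mathbb R^p$, and parameters lie in $\mathbb R^d$. For a loss $\ell(\theta,z)$, write

$$g=\nabla_\theta\ell,\qquad H=\nabla^2_\theta\ell,\qquad B=\partial_zg\in\mathbb R^{d\times p}.$$

Let $\mathcal D$ be the data distribution, $\theta_*$ the minimizer of the expected risk, and $A_*=\mathbb E_{\mathcal D}H(\theta_*,z)$. For a dataset $S=(z_1,\dots,z_n)$ with empirical risk minimizer $\hat\theta$, put

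$$g_i=g(\hat\theta,z_i),\qquad H_i=H(\hat\theta,z_i),\qquad A=\frac1n\sum_iH_i,\qquad \Gamma=\frac1n\sum_ig_ig_i^\top .$$

Note that $\sum_ig_i=0$. We write $|\cdot|$ for Euclidean and operator norms, $\mathrm{TV}$ for total variation distance, and $\|\nu\|_{\rm var}$ for the total absolute mass of a signed measure.

**Definition 1** (cf. Dwork and Roth, 2014). We write $P\approx_{\varepsilon,\delta}Q$ if $P(U)\le e^\varepsilon Q(U)+\delta$ and $Q(U)\le e^\varepsilon P(U)+\delta$ for all Borel sets $U$.

We use Hoeffding's inequality, which also holds for sampling without replacement (Hoeffding, 1963). We also use the following consequence of the Marcinkiewicz–Zygmund inequality. For independent centered random vectors $X_j$ and $q\ge2$,

$$\Big\|\sum_jX_j\Big\|_q^2\le C_q\sum_j\|X_j\|_q^2.\tag{3}$$

A random vector is $O_q(x)$ if its $L^q$ norm is at most $C_qx$ for every $q\ge2$. Constants may depend on $d,p,\ell,\mathcal Z,\mathcal D$, the initial distribution, and the fixed numbers $a,K$ below. They never depend on $n$, $\eta$, $T$, or the records.

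## 4 Shuffling schemes

This section describes the algorithms and the adversary. An *order* is a permutation $\sigma$ of $\{1,\dots,n\}$. One epoch maps $\theta_0$ to $\Phi_\sigma(\theta_0)=\theta_n$, where

$$\theta_k=\theta_{k-1}-\eta\,g(\theta_{k-1},z_{\sigma(k)}).$$

The algorithm computes $\theta^{(t)}=\Phi_{\sigma_t}(\theta^{(t-1)})$ and releases $\theta^{(T)}$. Its distribution given $S$ is denoted by $Q_S$. We put $\tau=n\eta$.

**Random reshuffling (RR).** The orders $\sigma_1,\sigma_2,\dots$ are independent and uniform.

**Single shuffling (SS).** One uniform order is used in all epochs.

**Adversary.** The datasets $S=(z,z_2,\dots,z_n)$ and $S'=(z',z_2,\dots,z_n)$ share the records $z_2,\dots,z_n$, which are i.i.d. from $\mathcal D$. The adversary knows both datasets and sees $\theta^{(T)}$. The orders and the initial point are secret. The optimal advantage in deciding between $S$ and $S'$ is $\mathrm{TV}(Q_S,Q_{S'})$.

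Table 1 defines two scales. The scale $s$ is the spread of the output, and $s_1$ is the spread produced by a single random order.

**Table 1.** The two shuffling schemes.

| Scheme | $s$ | $s_1$ | Critical step size | Expiry |
|---|---|---|---|---|
| RR | $\eta\sqrt{n\tau}$ | $\tau\eta\sqrt n$ | $n^{-4/3}$ | never |
| SS | $\eta\sqrt n$ | $\eta\sqrt n$ | $n^{-3/2}$ | $T_*$ |

## 5 Steady distributions in shuffled SGD

### 5.1 Loss, data, and initialization

The following assumptions hold throughout.

**Assumption 1.** The loss is $C^\infty$ on $\mathbb R^d\times\mathbb R^p$, and $\mu I\preceq H\preceq LI$ on $\mathbb R^d\times\mathcal Z$ for some $\mu>0$.

**Assumption 2.** The distribution $\mathcal D$ has a lower semicontinuous density, and $B(\theta_*,z)$ has rank $d$ for $\mathcal D$-almost every $z$.

**Assumption 3.** The initial point is independent of the data and the orders. It has a fixed bounded density with compact support.

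**Remark 1.** The rank condition is automatic in two standard models. In $\ell_2$-regularized logistic regression, take $z=yx$. Then $B=-\varsigma(-u)(I-\varsigma(u)z\theta^\top)$, where $\varsigma$ is the sigmoid and $u=\langle\theta,z\rangle$. This is singular for only one value of $u$. In ridge regression with $z=(x,y)$, the matrix $B$ has rank $d$ whenever $y\ne\langle\theta,x\rangle$.

### 5.2 Gaussian form of the output

Define the burn-in time $T_0=\lceil20\log n/(\mu\tau)\rceil$. It is smaller than $T_*$ by a factor of order $n$.

**Definition 2.** Fix $a\in(0,1/3]$. The pair $(\eta,T)$ is *admissible* if

$$\tau\le n^{-a},\qquad ns\ge a,\qquad T\ge T_0,$$

and, for SS, also $T\le(1-a)T_*$. For RR we allow $T=\infty$, in which case $Q_S$ is the steady distribution.

**Theorem 1.** Fix $K\ge1$. For all sufficiently large $n$, every admissible $(\eta,T)$, and every $z\in\mathcal Z$, with probability at least $1-n^{-K}$ over $z_2,\dots,z_n$,

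$$Q_S\approx_{n^{-a/9},\,n^{-K}}\mathcal N(\hat\theta,\Sigma),$$

where $\Sigma$ is given by (1).

The proof, in Sections 8.1–8.4, combines two estimates: (1) the output equals a sum of independent variables, up to an error much smaller than $s_1$; and (2) its distribution has almost no structure at scales much smaller than $s_1$.

**Remark 2.** The additive error $n^{-K}$ matters for privacy. A mechanism that publishes one random record already satisfies Definition 1 with $\varepsilon=0$ and $\delta=1/n$.

## 6 Privacy analysis of shuffled SGD

### 6.1 Privacy bound

Let $\hat\theta'$ be the empirical risk minimizer for $S'$, and put

$$m=|\Sigma^{-1/2}(\hat\theta-\hat\theta')|.$$

The square of $m$ is the shift term in the discrepancy of He and Tao (2022).

**Theorem 2.** Fix $K\ge1$. For all sufficiently large $n$, every admissible $(\eta,T)$, and all $z,z'\in\mathcal Z$, the following hold with probability at least $1-n^{-K}$ over $z_2,\dots,z_n$. We have $m\le C/(ns)$, and

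$$Q_S\approx_{\varepsilon,\,n^{-K}}Q_{S'}\qquad\text{with}\qquad \varepsilon=\frac{m^2}2+m\sqrt{2(K+1)\log n}+n^{-a/10}.$$

Moreover,

$$\big|\mathrm{TV}(Q_S,Q_{S'})-\mathbb P\big(|\mathcal N(0,1)|\le m/2\big)\big|\le n^{-a/10}.$$

**Corollary 1.** Fix $\varepsilon\in(0,1]$ and $K\ge1$. For a sufficiently large constant $C_0$, take

$$\eta=\frac{C_0(\log n)^{1/3}}{\varepsilon^{2/3}n^{4/3}}\quad\text{(RR)},\qquad \eta=\frac{C_0\sqrt{\log n}}{\varepsilon\,n^{3/2}}\quad\text{(SS)},$$

and any admissible $T$. For large $n$, the mechanism $z\mapsto(z_2,\dots,z_n,\theta^{(T)})$ is $(\varepsilon,2n^{-K})$-differentially private. Its expected excess empirical risk is $O(\log n/(\varepsilon^2n^2))$.

**Remark 3.** Some datasets must be excluded. Take $\ell=|\theta-z|^2/2$, $S=(0,\dots,0)$, and $S'=(z',0,\dots,0)$ with $z'\ne0$. After the burn-in, the output has norm $O(n^{-20})$ on $S$ and at least $c/n$ on $S'$.

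### 6.2 Impact of the step size and the training time

The lower limit on the step size and the upper limit on the training time are both necessary.

**Theorem 3.** Let $z,z',z_2,\dots,z_n$ be i.i.d. from $\mathcal D$. Let $n\to\infty$ with $\tau\to0$ and $T_0\le T<\infty$. Then $\mathrm{TV}(Q_S,Q_{S'})\to1$ in probability in each of the following cases:

1. either scheme is used and $ns\to0$;
2. SS is used and $T\ge(1+a)T_*$ for a fixed $a>0$.

**Remark 4.** Consider SS with $n^{-3/2}\ll\eta\le n^{-1-a}$. The optimal advantage tends to zero for $T_0\le T\le(1-a)T_*$ and to one for $T\ge(1+a)T_*$. Between these two ranges, the end-of-epoch parameter moves by at most $n^{-cn}$. Privacy is lost because the remaining influence of the initial point no longer covers the gaps between the $n!$ possible limits.

## 7 Discussion and future work

Shuffled SGD behaves like a Gaussian mechanism as long as its orders supply randomness faster than training contracts volume. Reshuffling renews this supply in every epoch, while a single order exhausts it at epoch $T_*$. The analysis has several limitations.

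- **Typical data.** The candidates $z,z'$ are arbitrary but are fixed before the other records are drawn. A union bound covers polynomially many candidates. Discrete data are not covered.
- **Dimension and convexity.** We do not track the dependence on $d$, and we require each loss to be strongly convex. The neural networks of Hyland and Tople (2019) remain outside the theory.
- **Variants of SGD.** We treat batch size one and $n\eta\to0$. Minibatches, momentum, and larger steps are natural extensions.
- **Cost of the attack.** The attack after $T_*$ enumerates all orders and reads the parameter to very high precision. It shows an information-theoretic limit, and we do not know an efficient version. The privacy guarantees are preserved when the output is rounded.

## 8 Proofs

Throughout, $n$ is large and $\tau$ is smaller than a suitable constant. We take $T$ finite until the end of Section 8.4. Let $\Theta$ be a closed ball around $\theta_*$ that contains the support of the initial point and has radius at least $1+\max_z|g(\theta_*,z)|/\mu$. By strong convexity, $\Theta$ contains the unit ball around $\hat\theta$. Every derivative of $\ell$ is bounded on $\Theta\times\mathcal Z$.

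### 8.1 Deterministic estimates

For $v=(v_1,\dots,v_n)\in(\mathbb R^p)^n$, let $\partial_v$ denote the derivative with respect to the dataset in direction $v$. Put $|v|_\infty=\max_i|v_i|$, and write $\partial_i=\partial_{z_i}$.

**Lemma 1.** Consider runs with arbitrary orders and initial points in $\Theta$.

(a) Each $\Phi_\sigma$ is an $e^{-\mu\tau}$-Lipschitz diffeomorphism, and $|\Phi_\sigma(\hat\theta)-\hat\theta|\le C\tau^2$. All iterates lie in $\Theta$. From the end of epoch $t$ on, they are within $C(\tau+e^{-\mu\tau t})$ of $\hat\theta$.

(b) We have $|\partial_i\theta^{(t)}|\le C/n$, and every iterate $\theta$ satisfies $|\partial_v^j\theta|\le C_j|v|_\infty^j$. If two runs on the same dataset visit the same indices in their last $k$ steps, their endpoints satisfy

$$|\partial_v^j(\theta-\theta')|\le C_je^{-\mu\eta k/2}|v|_\infty^j\qquad(j\ge0).$$

(c) On $\Theta$, the Jacobian determinant of $T$ epochs is $\exp\{-T\tau(\operatorname{tr}A+O(\tau))+O(1)\}$.

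*Proof.* One step has Jacobian $I-\eta H$, with eigenvalues in $[1-\eta L,1-\eta\mu]$. It is a diffeomorphism because $\eta L<1$, and it maps $\Theta$ into itself by the choice of radius. Iterates move by $O(\tau)$ within an epoch. Since $\sum_ig_i=0$, an epoch moves $\hat\theta$ by $O(\tau^2)$. Summing a geometric series proves (a).

Each epoch contracts $\partial_i\theta^{(t)}$ by $e^{-\mu\tau}$ and adds $O(\eta)$, so this derivative is $O(\eta/\tau)=O(1/n)$. Now let $|v|_\infty=1$. Differentiating one step $j\ge1$ times gives

$$\partial_v^j\theta_k=(I-\eta H)\,\partial_v^j\theta_{k-1}+\eta\,\rho_j,$$

where $\rho_j$ is a smooth function of the current record, its component of $v$, and the derivatives of $\theta_{k-1}$ of orders $0,\dots,j-1$. Induction on $j$ gives $|\partial_v^j\theta_k|\le\sup|\rho_j|/\mu$. During the common steps, the norm $D_j(k)$ of the difference of the $j$-th derivatives satisfies

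$$D_j(k)\le(1-\eta\mu)D_j(k-1)+C_j\eta\sum_{l<j}D_l(k-1).$$

A second induction on $j$ proves (b).

Finally, $\log\det(I-\eta H)=-\eta\operatorname{tr}H+O(\eta^2)$. By (a), the sum over epoch $t+1$ is $-\tau(\operatorname{tr}A+O(\tau+e^{-\mu\tau t}))$. Summing over $t$ proves (c). ∎

Let $J_k$ be the Jacobian of the first $k$ steps of an epoch started at $\theta$, and let $\pi_i=\sigma^{-1}(i)$ be the position of record $i$. The chain rule gives

$$\begin{aligned}M_\sigma(\theta)&:=\partial_\theta\Phi_\sigma=J_n=I-\eta\sum_kH(\theta_{k-1},z_{\sigma(k)})+O(\tau^2),\\ R_\sigma(\theta)&:=\partial_i\Phi_\sigma=-\eta J_nJ_{\pi_i}^{-1}B(\theta_{\pi_i-1},z_i).\end{aligned}\tag{4}$$

Here $J_k=I+O(\tau)$. On $\Theta$, the map $M_\sigma$ is $O(\tau)$-Lipschitz and $R_\sigma$ is $O(\eta)$-Lipschitz.

Let $\theta_\sigma$ be the fixed point of $\Phi_\sigma$. It is within $O(\tau)$ of $\hat\theta$. Applying Lemma 1(b) to longer and longer runs with order $\sigma$ shows that, under SS with $T\ge T_0$,

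$$|\theta^{(T)}-\theta_\sigma|+|\partial_i(\theta^{(T)}-\theta_\sigma)|=O(n^{-10}).\tag{5}$$

### 8.2 Linearization

Following Hájek (1961), generate each order by sorting independent variables $V_1,\dots,V_n$ that are uniform on $[-1/2,1/2]$. Under RR, epoch $t$ uses its own variables $V_{t,i}$. Define

$$Y=-\eta\sum_iV_ig_i\quad\text{(SS)},\qquad Y=-\tau\eta\sum_{t=1}^T(I-\tau A)^{T-t}A\sum_iV_{t,i}\,g_i\quad\text{(RR)}.$$

**Lemma 2.** For every dataset and every $T\ge T_0$, we have $Y=O_q(s)$ and

$$\theta^{(T)}-\hat\theta-Y=O_q(\eta+s_1\sqrt\tau+n^{-10}).$$

*Proof.* The first claim follows from (3). For the second, start one epoch at $\hat\theta$, and put $x_k=\theta_k-\hat\theta$ and $P_k=\sum_{j\le k}g_{\sigma(j)}$. Hoeffding's inequality gives $P_k=O_q(\sqrt n)$. Since $|x_k|\le\eta|P_k|+\eta L\sum_{j<k}|x_j|$, we get $x_k=O_q(\eta\sqrt n)$, uniformly in $k$.

Define $(\mathcal Lx)_k=-\eta\sum_{j\le k}H_{\sigma(j)}x_{j-1}$. This operator multiplies $\max_k\|x_k\|_q$ by at most $L\tau$. Taylor's theorem gives $x=-\eta P+\mathcal Lx+O_q(\tau^2\eta)$. Substitute this identity into itself twice and use $P_n=0$. Then $b_\sigma:=\Phi_\sigma(\hat\theta)-\hat\theta$ satisfies

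$$b_\sigma=\eta^2\sum_{V_i<V_j}H_jg_i-\eta^3\sum_{V_i<V_j<V_k}H_kH_jg_i+O_q(\tau^3\eta\sqrt n+\tau^2\eta).$$

The second term is $-\eta(\mathcal L^2P)_n=O_q(\tau^2\eta\sqrt n)$. Its mean is $O(\eta^3n^2)=O(\tau^2\eta)$, because each ordering of a triple has probability $1/6$ and $\sum_{i\notin\{j,k\}}g_i=O(1)$.

For the first term, write $\mathbf 1\{V_i<V_j\}=\frac12+V_j-V_i+\omega_{ij}$. The bounded variable $\omega_{ij}$ has mean zero given either $V_i$ or $V_j$. A product of $2l$ such variables therefore has mean zero unless it involves at most $2l$ distinct indices. Expanding even moments gives $\sum_{i\ne j}\omega_{ij}H_jg_i=O_q(n)$. The remaining part of the sum is $-nA\sum_iV_ig_i+O(n)$. Hence

$$b_\sigma=-\tau\eta A\sum_iV_ig_i+\varrho,\qquad\varrho=O_q(\tau\eta+\tau^2\eta\sqrt n),\qquad|\mathbb E\varrho|\le C(\tau\eta+\tau^3\eta\sqrt n).$$

Let $y_0=0$ and $y_t=(I-\tau A)y_{t-1}+b_{\sigma_t}$. Under SS, summing the geometric series gives $y_T-Y=O_q(\eta+\tau s_1+n^{-10})$. Under RR, the remainders are independent. Their means contribute $O(|\mathbb E\varrho|/\tau)$, and by (3) their centered parts contribute $O(\|\varrho\|_q/\sqrt\tau)$ in $L^q$. Thus $y_T-Y=O_q(\eta+s_1\sqrt\tau)$. In both schemes, the same calculations give $y_t=O_q(s+\eta)$ for all $t$.

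Lemma 1(a) gives $|y_t|\le C\tau$ deterministically. By (4), $M_\sigma=I-\tau A+O(\tau^2)$ within this distance of $\hat\theta$, so

$$\Phi_{\sigma_t}(\hat\theta+y_{t-1})=\hat\theta+y_t+O(\tau^2|y_{t-1}|).$$

Contraction now yields $\theta^{(T)}-\hat\theta-y_T=O_q(n^{-10}+\tau(s+\eta))$. Since $\tau s\le s_1\sqrt\tau$, the lemma follows. ∎

### 8.3 Smoothness at fine scales

**Lemma 3.** Put $h=s_1n^{-a/4}$. For every $K$ there is a smooth function $\kappa$, supported in the unit ball and with integral one, with the following property. For large $n$, admissible $(\eta,T)$, and every $z\in\mathcal Z$,

$$\mathbb E_{z_2,\dots,z_n}\|Q_S-Q_S*\kappa_h\|_{\rm var}\le n^{-K},\qquad\text{where }\kappa_h(x)=h^{-d}\kappa(x/h).$$

*Proof.* Admissibility implies $\eta\ge an^{-3/2}$, $s_1\ge a^2n^{-3/2}$, and $h\ge n^{-2}$. Put $\alpha=a/16$.

**Step 1: grouping the records.** Let $f$ be the density of $\mathcal D$. Let $\mathcal O$ be the open set of interior points of $\mathcal Z$ at which $B(\theta_*,\cdot)$ has rank $d$. Since $\sqrt f\,\mathbf 1_{\mathcal O}$ is lower semicontinuous, there is a smooth $\chi$, compactly supported in $\mathcal O$, with $\chi^2\le f$ and $\int\chi^2\ge1-\alpha$. On its support, $B(\theta_*,\cdot)$ has a right inverse of norm at most a constant $\beta$.

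Let $r>0$ be a small constant, chosen below in terms of $\beta$, $a$, and the model. The implied constants in $O(\cdot)$ terms that display $r$ do not depend on $r$. We take $n$ large enough that $\tau\le r$.

A partition of unity by squares gives $\chi^2=\sum_{k=1}^{k_0}w_k\psi_k^2$. Here $w_k>0$, and each $\psi_k$ is real and smooth, has support of diameter at most $r$, and satisfies $\int\psi_k^2=1$. Fix $c_k\in\operatorname{supp}\psi_k$.

Generate each $z_i$, $i\ge2$, as follows. With probability $w_k$, assign it to class $k$ and draw it from $\psi_k^2$. Otherwise, draw it from the normalized remainder $f-\chi^2$. Call records with a class *free*, and call the others, including $z_1=z$, *frozen*. Put $z_i^\circ=c_k$ for a record of class $k$, and $z_i^\circ=z_i$ for a frozen record. Define

$$B_i^\circ=B(\theta_*,z_i^\circ),\qquad\xi_i=\big(g(\theta_*,z_i^\circ),\ H(\theta_*,z_i^\circ),\ \mathbf 1\{i\text{ has class }1\}\big).$$

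For $i\ge2$, the mean of $\xi_i$ is $(O(r),A_*+O(r),w_1)$. Put $r'=\min\{r,w_1/4\}$. Except with probability $e^{-cn}$, at least $(1-2\alpha)n$ records are free, and the average of the $\xi_i$ is within $r'$ of this mean.

Condition on classes and frozen records with these properties. For the rest of the proof, $\mathbb E$ averages over the free records, which are independent. For all their possible values,

$$|\hat\theta-\theta_*|+|A-A_*|=O(r).\tag{6}$$

The *pattern* of an order lists, at each position, the class of the record if it is free and its index if it is frozen. A pattern is *balanced* if, on every interval of at least $n^\alpha$ positions, the average of the $\xi_i$ is within $r'$ of their overall average. By Hoeffding's inequality and a union bound, a uniform order has an unbalanced pattern with probability at most $e^{-cn^\alpha}$.

**Step 2: comparing two orders over one epoch.** Let $\sigma,\sigma'$ have the same balanced pattern. Put $\Delta_i=\pi_i-\pi_i'$ and $\bar\Delta=\max_i|\Delta_i|$. Start both epochs at the same $\theta\in\Theta$.

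The pair $X_k=(\theta_k,J_k)$ satisfies

$$X_k=X_{k-1}-\eta\,G(X_{k-1},z_{\sigma(k)}),\qquad G((\theta,J),z)=\big(g(\theta,z),H(\theta,z)J\big).$$

The function $\tilde G_i=G(\cdot,z_i)-G(\cdot,z_i^\circ)$ has size and Lipschitz constant $O(r)$ on $\Theta\times\{|J|\le1\}$. Since $z^\circ_{\sigma(j)}=z^\circ_{\sigma'(j)}$ for every $j$,

$$X_k-X_k'=-\eta\Big[\sum_{i:\,\pi_i\le k}\tilde G_i(X_{\pi_i-1})-\sum_{i:\,\pi_i'\le k}\tilde G_i(X_{\pi_i'-1})\Big]+O\Big(\tau\max_j|X_j-X_j'|\Big).$$

An index that occurs in both sums contributes $O(r\eta\bar\Delta)$ to the bracket. At most $2\bar\Delta$ indices occur in only one sum, and each contributes $O(r)$. There are no such indices when $k=n$. It follows that

$$\max_k|X_k-X_k'|=O(r\eta\bar\Delta),\qquad|\Phi_\sigma(\theta)-\Phi_{\sigma'}(\theta)|+|M_\sigma(\theta)-M_{\sigma'}(\theta)|=O(r\tau\eta\bar\Delta).\tag{7}$$

Now suppose that $|\theta-\theta_*|=O(r)$, and let $i$ satisfy

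$$|\Delta_i|\ge\bar\Delta/2\ge n^\alpha.\tag{8}$$

Such a record is free. We have $J_k^{-1}-J_{k-1}^{-1}=\eta J_k^{-1}H(\theta_{k-1},z_{\sigma(k)})$. Sum this identity and the SGD update between the two positions of record $i$. Since the pattern is balanced,

$$J_{\pi_i}^{-1}-J_{\pi_i'}^{-1}=\eta\Delta_i(A_*+O(r)),\qquad\theta_{\pi_i-1}-\theta_{\pi_i'-1}=O(r\eta|\Delta_i|).$$

By (7), replacing the primed trajectory with the unprimed one in formula (4) for $R_{\sigma'}$ costs $O(r\eta^2\bar\Delta)$. Therefore

$$R_\sigma(\theta)-R_{\sigma'}(\theta)=-\eta^2\Delta_i\big(A_*B_i^\circ+O(r)\big).\tag{9}$$

**Step 3: comparing two complete runs.** Keep $\sigma,\sigma'$, and $i$ as in (8). Let $u,u'\in\Theta$ depend on the dataset and satisfy

$$|u-\theta_*|=O(r),\qquad|u-u'|=O(r\eta\bar\Delta),\qquad|\partial_iu'|=O(1/n).$$

The chain rule, (7), (9), and the Lipschitz bounds after (4) give

$$\begin{aligned}\partial_i[\Phi_\sigma(u)-\Phi_{\sigma'}(u')]&=M_\sigma(u)\,\partial_i(u-u')+[M_\sigma(u)-M_{\sigma'}(u')]\,\partial_iu'+R_\sigma(u)-R_{\sigma'}(u')\\&=M_\sigma(u)\,\partial_i(u-u')-\eta^2\Delta_i\big(A_*B_i^\circ+O(r)\big).\end{aligned}\tag{10}$$

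Consider two runs of $T$ epochs, with arbitrary initial points in $\Theta$, whose last orders are $\sigma$ and $\sigma'$. Under RR, suppose that the $T_0-1$ preceding orders coincide; earlier orders are arbitrary. Let $F$ be the difference of the two outputs. We claim that

$$\partial_iF=-s_1n^{-3/2}\Delta_i\big(PB_i^\circ+O(r)\big),\tag{11}$$

where $P=A_*$ under RR and $P=I$ under SS.

Under RR, let $u,u'$ be the parameters before the last epoch. Lemma 1 shows that $u-u'$ and $\partial_i(u-u')$ are $O(n^{-10})$. The other hypotheses of (10) follow from Lemma 1 and (6). Since $s_1n^{-3/2}=\eta^2\ge a^2n^{-3}$, we obtain (11).

Under SS, take $u=\theta_\sigma$ and $u'=\theta_{\sigma'}$. Contraction and (7) give $|u-u'|=O(r\eta\bar\Delta)$, and the other hypotheses hold as before. The left side of (10) is now $\partial_i(u-u')$. By (4) and (6), $I-M_\sigma(u)=\tau(A_*+O(r))$. Solving (10) and using (5) proves (11), since $s_1n^{-3/2}=\eta^2/\tau$.

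We also need higher derivatives. Under SS, Lemma 1(b) gives $|\partial_v^jF|\le C_j|v|_\infty^j$. Under RR, write

$$F=(\Phi_\sigma(u)-u)-(\Phi_{\sigma'}(u')-u')+(u-u').$$

Each of the first two terms is $\eta$ times a sum of $n$ gradients, so Lemma 1(b) gives $|\partial_v^jF|\le C_j\tau|v|_\infty^j$. As $\eta\ge an^{-3/2}$, both schemes satisfy

$$|\partial_v^jF|\le C_j\,ns_1|v|_\infty^j.\tag{12}$$

**Step 4: Fourier decay.** Call $(\sigma,\sigma')$ *close* if $\bar\Delta<2n^\alpha$. Call it *spread* if at least $w_1^2n/200$ records have $|\Delta_i|\ge n/2$. We show that, for every integer $N$ and every $\zeta\ne0$,

$$|\mathbb Ee^{\mathrm i\langle\zeta,F\rangle}|\le\begin{cases}C_N(s_1|\zeta|)^{-N}&\text{if the pair is spread},\\ C_N(n^6/|\zeta|)^N&\text{if the pair is not close}.\end{cases}\tag{13}$$

For the first bound, let $\mathcal I=\{i:|\Delta_i|\ge n/2\}$. For the second, let $\mathcal I$ consist of one maximizer of $|\Delta_i|$. In both cases, every $i\in\mathcal I$ satisfies (8). Put $\omega=\zeta/|\zeta|$ and $\phi=\langle\omega,F\rangle$. With $(B_i^\circ)^+$ the right inverse from Step 1, set

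$$v_i=-|\mathcal I|^{-1/2}\operatorname{sign}(\Delta_i)\,(B_i^\circ)^+\omega\quad(i\in\mathcal I),\qquad v_i=0\quad(i\notin\mathcal I).$$

We have $\langle\omega,P\omega\rangle\ge\min\{\mu,1\}$. For $r$ small in terms of $\beta$, equation (11) gives

$$\partial_v\phi\ge c\,s_1n^{-3/2}|\mathcal I|^{-1/2}\sum_{i\in\mathcal I}|\Delta_i|$$

for all possible values of the free records. Together with (12), this yields $\partial_v\phi\ge\lambda$ and $|\partial_v^j\phi|\le\Lambda\lambda$ for $2\le j\le N+1$. We may take $(\lambda,\Lambda)=(cs_1,C_N)$ in the first case and $(cs_1n^{-3/2},C_Nn^{5/2})$ in the second, with $\Lambda\ge1$. In particular, $|\partial_v^j(1/\partial_v\phi)|\le C_j\Lambda^j/\lambda$ for $j\le N$.

The joint density of the free records is $\Psi^2$, where $\Psi$ is a product of the functions $\psi_k$. Integrating by parts $N$ times in direction $v$ gives

$$|\mathbb Ee^{\mathrm i|\zeta|\phi}|\le C_N\Big(\frac{\Lambda}{\lambda|\zeta|}\Big)^N\max_{j\le N}\|\partial_v^j(\Psi^2)\|_{L^1}.$$

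The last factor is bounded independently of $n$. Indeed, by Plancherel's theorem, $\|\partial_v^j\Psi\|_{L^2}^2$ is the $2j$-th moment of $\sum_i\langle v_i,W_i\rangle$, where the $W_i$ are independent with densities proportional to the corresponding $|\hat\psi_k|^2$. These densities are symmetric and have all moments. Since $\sum_i|v_i|^2\le\beta^2$, inequality (3) bounds the moment by a constant. The Leibniz rule and the Cauchy–Schwarz inequality then bound $\|\partial_v^j(\Psi^2)\|_{L^1}$. This proves (13).

**Step 5: counting pairs.** Fix $\sigma$ with a balanced pattern, and draw $\sigma'$ uniformly with the same pattern. If class $k$ has $n_k$ records, the number of choices is

$$\prod_kn_k!\ \ge\ k_0^{-n}\Big(\sum_kn_k\Big)!\ \ge\ n^{(1-2\alpha)n}e^{-Cn}.$$

At most $(5n^\alpha)^n$ of them are close to $\sigma$. Hence the pair is close with probability at most $n^{-(1-4\alpha)n}$.

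The first and last quarters of the positions each hold at least $w_1n/10$ records of class 1. Those that $\sigma$ puts in the first quarter occupy, under $\sigma'$, a uniformly random subset of the class-1 positions. In expectation, at least $w_1^2n/100$ of them fall in the last quarter. By Hoeffding's inequality, the pair is spread except with probability $e^{-cn}$.

**Step 6: the second moment.** Let $\Pi$ consist of the pattern of the last order and, under RR, the $T_0-1$ preceding orders. Let $Q^\Pi$ be the output distribution given $S$ and $\Pi$. It is the average of the distributions $Q^{\Pi,\sigma}$ obtained by also fixing the last order.

Suppose that the pattern is balanced, and take $N>d$. Expand $|\hat Q^\Pi(\zeta)|^2$ as an average over pairs $(\sigma,\sigma')$. For close pairs, use $|xy|\le(|x|^2+|y|^2)/2$. For the other pairs, fix both initial points and all earlier orders, and apply (13). Step 5 gives

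$$\begin{aligned}\mathbb E|\hat Q^\Pi(\zeta)|^2\le{}&C_N\min\{1,(s_1|\zeta|)^{-N}\}+C_Ne^{-cn}\min\{1,(n^6/|\zeta|)^N\}\\&+n^{-(1-4\alpha)n}\operatorname*{avg}_\sigma\,\mathbb E|\hat Q^{\Pi,\sigma}(\zeta)|^2.\end{aligned}\tag{14}$$

The second term has an exponentially small integral. We show that the third does too. By Plancherel's theorem, this requires a bound on $\|Q^{\Pi,\sigma}\|_{L^2}^2$, where we identify a measure with its density. A diffeomorphism whose Jacobian determinant is at least $1/D$ on the support multiplies the squared $L^2$ norm by at most $D$.

Under SS, admissibility gives $T\tau\operatorname{tr}A_*\le(1-a)n\log n$. For $r$ small in terms of $a$, Lemma 1(c) and (6) imply $\|Q^{\Pi,\sigma}\|_{L^2}^2\le n^{(1-a/2)n}$. Since $4\alpha=a/4$, the third term has integral at most $Cn^{-an/4}$.

Under RR, let $U_T$ be the value of $\mathbb E\|Q_S\|_{L^2}^2$ after $T$ epochs. By Lemma 1(c), a composition of at most $T_0$ epochs has determinant at least $n^{-C}$. Thus $U_T\le n^C$ for $T<T_0$. For $T\ge T_0$ and every $\Pi$,

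$$\mathbb E\|Q^{\Pi,\sigma}\|_{L^2}^2\le n^CU_{T-T_0}.\tag{15}$$

We now use convexity of the squared norm. For balanced patterns, integrate (14). For the others, use (15) directly. This gives

$$U_T\le n^C+\big(n^{-n/2}+e^{-cn^\alpha}\big)n^CU_{T-T_0}\le n^C+\tfrac12U_{T-T_0}.$$

Hence $\sup_TU_T\le2n^C$. By (15), the third term of (14) again has an exponentially small integral.

Finally, choose $\kappa$ with vanishing moments of orders $1,\dots,N-1$. Then $|1-\hat\kappa(h\zeta)|\le C_N\min\{1,(h|\zeta|)^N\}$. Multiplying (14) by $|1-\hat\kappa(h\zeta)|^2$ and integrating yields

$$\mathbb E\|Q^\Pi-Q^\Pi*\kappa_h\|_{L^2}^2\le C_Nh^{-d}(h/s_1)^N+e^{-cn}\le C_Nn^{2d-aN/4}+e^{-cn}.$$

All supports lie in a fixed ball, so the $L^2$ norm controls $\|\cdot\|_{\rm var}$. Average over $\Pi$, the classes, and the frozen records. The excluded cases contribute $O(e^{-cn^\alpha})$. Taking $N$ large proves the lemma. ∎

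### 8.4 Proof of Theorem 1

We need a classical type of local limit theorem, and include a proof of the form used here.

**Lemma 4.** Let $W=\sum_jb_jV_j$ be a finite sum, where the $V_j$ are independent and uniform on $[-1/2,1/2]$. Suppose that $\operatorname{Cov}W=I$ and $|b_j|\le Cn^{-1/2}$. On $|x|\le\log n$, the density of $W$ is $1+O(n^{-1/2})$ times the standard Gaussian density. Moreover, $\mathbb P(|W|>t)\le2de^{-t^2/(2d)}$.

*Proof.* The moment generating function is

$$\mathcal M(\lambda)=\prod_j\frac{\sinh(b_j^\top\lambda/2)}{b_j^\top\lambda/2}.$$

For real $x$ we have $\mathcal M(x)\le e^{|x|^2/2}$, which gives the tail bound. Now let $\lambda=x+\mathrm i\zeta$ with $|x|\le\log n$.

If $|\zeta|\le c\sqrt n$ for a small $c$, Taylor expansion gives $\log\mathcal M(\lambda)=\lambda^\top\lambda/2+O(|\lambda|^4/n)$. Therefore

$$|\mathcal M(\lambda)-e^{\lambda^\top\lambda/2}|\le C\,\frac{|x|^4+|\zeta|^4}{n}\,e^{|x|^2/2-|\zeta|^2/4}.$$

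For larger $\zeta$, consider the uniform distribution tilted by $e^{uV}$, with $|u|\le1$. Its characteristic function at $t$ has modulus at most $(1+ct^2)^{-1/2}$. This holds near zero by Taylor expansion, near infinity by integration by parts, and in between by compactness. We have $\sum_j(b_j^\top\zeta)^2=12|\zeta|^2$, and each summand is at most $C|\zeta|^2/n$. Concavity of the logarithm gives

$$|\mathcal M(\lambda)|\le\mathcal M(x)\,(1+c|\zeta|^2/n)^{-cn}.$$

The integral of this bound over $|\zeta|>c\sqrt n$ is at most $e^{|x|^2/2-c'n}$. The same is true for $|e^{\lambda^\top\lambda/2}|$.

By Fourier inversion, the density of $W$ at $x$ is

$$e^{-|x|^2}(2\pi)^{-d}\int\mathcal M(x+\mathrm i\zeta)\,e^{-\mathrm i\langle\zeta,x\rangle}\,d\zeta.$$

Replacing $\mathcal M(\lambda)$ by $e^{\lambda^\top\lambda/2}$ gives the Gaussian density, and the bounds above give relative error $O(\log^4n/n)$. ∎

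*Proof of Theorem 1.* The covariance of $g(\theta_*,z)$ under $\mathcal D$ is positive definite. Otherwise, some nonzero linear functional of $g(\theta_*,z)$ would vanish on the open set $\{f>0\}$, contradicting Assumption 2. By Hoeffding's inequality, $\Gamma\succeq cI$ except with probability $e^{-cn}$. Under RR,

$$\Sigma=\frac{s^2}{12}\int_0^\infty e^{-uA}A\Gamma Ae^{-uA}\,du.\tag{16}$$

Thus $cs^2I\preceq\Sigma\preceq Cs^2I$ in both schemes. Apply Lemma 3 with exponent $2K+2$, and then Markov's inequality. With probability at least $1-n^{-K}$, we have both these bounds on $\Sigma$ and

$$\|Q_S-Q_S*\kappa_h\|_{\rm var}\le n^{-K-1}.\tag{17}$$

Fix such a dataset.

Under SS, $\operatorname{Cov}Y=\Sigma$. Under RR, the covariance $\Sigma_\infty$ of the infinite sum defining $Y$ solves

$$A\Sigma_\infty+\Sigma_\infty A=\frac{s^2}{12}A\Gamma A+\tau A\Sigma_\infty A.$$

Truncating the sum changes the covariance by $O(n^{-40}s^2)$, so $\operatorname{Cov}Y=\Sigma+O(\tau s^2)$. In both schemes, the coefficients of $Y$ are $O(s/\sqrt n)$. Hence Lemma 4 applies to $(\operatorname{Cov}Y)^{-1/2}Y$.

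Let $\gamma$ be the density of $\mathcal N(\hat\theta,\Sigma)$, and let $\mathcal B=\{x:|\Sigma^{-1/2}(x-\hat\theta)|\le\frac12\log n\}$. For $x\in\mathcal B$, the density of $\hat\theta+Y$ at every point within $2h$ of $x$ equals

$$\gamma(x)\big(1+O(n^{-1/2}+\tau\log^2n+(h/s)\log n)\big)=\gamma(x)\big(1+O(n^{-a/5})\big).\tag{18}$$

Under SS, $\eta/s_1=n^{-1/2}$. Under RR, the condition $ns\ge a$ gives $\tau\ge cn^{-1/3}$, so $\eta/s_1\le Cn^{-1/6}$. The error in Lemma 2 is therefore $O_q(s_1n^{-a/2})$. For every $K'$, it is at most $hn^{-a/8}$ except with probability $O(n^{-K'})$. When it is this small,

$$|\kappa_h(x-\theta^{(T)})-\kappa_h(x-\hat\theta-Y)|\le Ch^{-d}n^{-a/8}\,\mathbf 1\{|x-\hat\theta-Y|\le2h\}.$$

Take expectations, use (18) and $\int\kappa=1$, and choose $K'=K+1+2d$. For $x\in\mathcal B$ we obtain

$$(Q_S*\kappa_h)(x)=\gamma(x)\big(1+O(n^{-a/8})\big)+O(n^{-K-1}).$$

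The set $\mathcal B$ has bounded volume. Its complement has mass $O(n^{-K-1})$ under $\gamma$ and, by Lemmas 2 and 4, under $Q_S$. Combining these facts with (17), every Borel set $U$ satisfies

$$Q_S(U)=\big(1+O(n^{-a/8})\big)\int_U\gamma+O(n^{-K-1}).$$

This proves the theorem for finite $T$.

Under RR, contraction makes the output distribution converge weakly as $T\to\infty$. With probability at least $1-n^{-K}$, the conclusion holds for infinitely many $T$. The Gaussian does not depend on $T$. Definition 1 can be tested on continuous functions with values in $[0,1]$, so it is preserved by weak limits. This covers $T=\infty$. ∎

### 8.5 Proof of Theorem 2 and Corollary 1

Strong convexity gives $|\hat\theta-\hat\theta'|\le C/n$. The matrices $A$ and $\Gamma$ then change by $O(1/n)$ between $S$ and $S'$. By (1) and (16), the covariance for $S'$ is $\Sigma'=\Sigma+O(s^2/n)$. Except with probability $e^{-cn}$, we have $\Sigma\succeq cs^2I$, and hence $m\le C/(ns)\le C/a$.

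Consider the chain

$$Q_S,\qquad\mathcal N(\hat\theta,\Sigma),\qquad\mathcal N(\hat\theta',\Sigma),\qquad\mathcal N(\hat\theta',\Sigma'),\qquad Q_{S'},$$

and put $\delta=n^{-K-1}$. Except with probability $2\delta$, Theorem 1 gives the first and last links with parameters $(n^{-a/9},\delta)$. The log-likelihood ratio in the second link is $\mathcal N(m^2/2,m^2)$, so this link has parameters $(m^2/2+m\sqrt{2\log(1/\delta)},\delta)$. In the third link, the log-density ratio is $O(\log^2n/n)$ on the set $\{|\Sigma^{-1/2}(x-\hat\theta')|\le\log n\}$. Both Gaussians give its complement mass at most $\delta$.

The first parameters of the four links sum to at most the stated $\varepsilon$. The total additive error is at most $4e^\varepsilon\delta\le n^{-K}$, since $m$ is bounded. The three links other than the second each have total variation $O(n^{-a/9})$. The second has total variation exactly $\mathbb P(|\mathcal N(0,1)|\le m/2)$. This proves Theorem 2.

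In Corollary 1, $ns$ is a large multiple of $\sqrt{\log n}/\varepsilon$. Integrating Theorem 2 over $z_2,\dots,z_n$ gives the privacy claim. By Lemma 2, the expected excess empirical risk is at most $\frac L2\mathbb E|\theta^{(T)}-\hat\theta|^2\le Cs^2$. This bound passes to $T=\infty$ by weak convergence on $\Theta$. ∎

### 8.6 Proof of Theorem 3

By the law of large numbers, there are events depending only on $z_2,\dots,z_n$, with probabilities tending to one, on which $\hat\theta=\theta_*+o(1)$ and $A=A_*+o(1)$ uniformly in the first record. We work on these events.

**Case 1.** Since $ns\to0$ and $n\eta\to0$, Lemma 2 shows that $Q_S$ and $Q_{S'}$ concentrate within $o(1/n)$ of $\hat\theta$ and $\hat\theta'$, respectively. The empirical gradient for $S'$ is $L$-Lipschitz and vanishes at $\hat\theta'$. Evaluating it at $\hat\theta$ gives

$$nL|\hat\theta-\hat\theta'|\ge|g(\hat\theta,z')-g(\hat\theta,z)|=|g(\theta_*,z')-g(\theta_*,z)|+o(1).$$

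By Assumption 2, every level set of $g(\theta_*,\cdot)$ has $\mathcal D$-measure zero. The leading term is therefore positive almost surely. The test that chooses the nearer minimizer has error tending to zero.

**Case 2.** Let $U_S=\bigcup_\sigma\Phi_\sigma^T(\Theta)$, with the maps computed on $S$. Then $Q_S(U_S)=1$. By Lemma 1(c),

$$\operatorname{vol}(U_S)\le C\,n!\,\exp\{-T\tau(\operatorname{tr}A_*-o(1))\}\le n^{-an/2}.$$

The set $U_S$ does not depend on $z'$. Fix $S$, and fix the order and initial point of the run on $S'$. Regard the output of this run as a function of $z'$. By (4), (5), and the fixed-point equation,

$$\partial_{z'}\theta^{(T)}=(I-M_\sigma(\theta_\sigma))^{-1}R_\sigma(\theta_\sigma)+O(n^{-10})=-\frac1n\big(A_*^{-1}B(\theta_*,z')+o(1)\big),$$

uniformly in $z'$ and in the fixed quantities.

Take a point of the set $\mathcal O$ from Section 8.3. Choose $d$ coordinates for which the corresponding block of $A_*^{-1}B(\theta_*,\cdot)$ is invertible at this point. On a small cube around the point, the block varies by less than a quarter of its smallest singular value. Fix the other $p-d$ coordinates. For large $n$, the output is then an injective function of the chosen coordinates, with Jacobian determinant at least $cn^{-d}$ in absolute value. By change of variables and Fubini's theorem, the set of $z'$ in the cube whose output lies in $U_S$ has Lebesgue measure at most $Cn^d\operatorname{vol}(U_S)=o(1)$.

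For any $\epsilon>0$, finitely many such cubes carry $\mathcal D$-mass at least $1-\epsilon$. Since $\mathcal D$ is absolutely continuous, averaging over the order and the initial point gives $\mathbb E_{z'}Q_{S'}(U_S)\le\epsilon+o(1)$. Hence

$$\mathrm{TV}(Q_S,Q_{S'})\ge1-Q_{S'}(U_S)\to1$$

in probability. ∎
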